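\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Critical Slowing Down of Random Matrices\\[4pt] at Multi-critical Points}

\vspace{24pt}
{\bf Abstract}
\end{center}
We determine, up to constant factors and for every $\beta>0$, the spectral gap of Dyson Brownian motion at a multi-critical point. The potential is a confining polynomial with a one-cut spectral curve $y=M(x)\sqrt{(x-a)(x-b)}$, and $M$ is assumed to have exactly one real zero, of order $2k$, lying on the cut. If the zero is an end point of the cut, which is the setting of the higher order Tracy-Widom distributions, the gap is of order $N^{-(4k-1)/(4k+3)}$. If it lies inside the cut, simple scaling fails and the gap is of order $N^{-(2k-1)/(2k+1)}/\log N$. In particular, the relaxation time of the critical quartic double well is of order $N^{1/3}\log N$. The proof rests on a local law which holds in every state of small Dirichlet energy, and on a flow equation for the gap across the double scaling window.

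\tableofcontents

\section{Introduction}

The eigenvalues of an invariant random matrix form one of the few interacting systems whose critical points can be described explicitly. Let $V$ be a real polynomial of even degree with positive leading coefficient, let $\beta>0$, and consider on the chamber $\lambda_1<\dots<\lambda_N$ the Gibbs measure
\begin{equation}\label{gibbs}
d\mathbb{P}\propto e^{-H}d\lambda,\qquad H=\frac{\beta N}{2}\sum_iV(\lambda_i)-\beta\sum_{i<j}\log(\lambda_j-\lambda_i).
\end{equation}
For $\beta=2$ this is the eigenvalue distribution of the Hermitian matrix model. As $N\to\infty$ the empirical measure $\mu_N=\frac1N\sum\delta_{\lambda_i}$ converges to a measure $\mu=\rho(x)dx$. When $\mu$ is supported on a single interval $[b,a]$, its resolvent $\omega(z)=\int d\mu(x)/(z-x)$ is described by the spectral curve
\begin{equation}\label{curve}
y=V'-2\omega=M\sqrt{\sigma},\qquad \sigma(z)=(z-a)(z-b),\qquad \rho=\frac{1}{2\pi}M\sqrt{-\sigma},
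\end{equation}
where $M$ is a polynomial and $\sqrt\sigma\sim z$ at infinity.

A zero of $M$ on the cut signals a phase transition. An interior zero describes the merging of two cuts, which for $\beta=2$ is governed in the simplest case by Painlev\'e II \cite{BI}. A zero at the edge gives $\rho\sim(a-x)^{2k+1/2}$ and leads for $\beta=2$ to the higher order Tracy-Widom distributions \cite{CIK,CO}; see \cite{KRV} for a discussion of general $\beta$. Atkin and Zohren \cite{AZ} studied the large deviations of the largest eigenvalue for these multi-critical potentials. They described the right tail as the tunnelling of one eigenvalue, with instanton action $\int y\,dx$.

Eigenvalues move in a literal sense under Dyson Brownian motion \cite{Dyson,CL},
\begin{equation}\label{dbm}
d\lambda_i=\sqrt{\frac{2}{\beta N}}\,dB_i+\Big(\frac1N\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}-\frac12V'(\lambda_i)\Big)d\tau ,
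\end{equation}
for which \eqref{gibbs} is reversible. The relaxation time of this process is the inverse of the spectral gap
\begin{equation}\label{gap}
\gamma_N(V)=\frac{\G}{\beta N},\qquad \G=\inf_f\frac{\E|\nabla f|^2}{\Var f}.
\end{equation}
The same generator appears in string theory as the Hamiltonian of the Marinari-Parisi model \cite{MP}.

For uniformly convex $V$ the gap is bounded below independently of $N$ \cite{ChL}. For a deep double well the large $N$ dynamics can be trapped \cite{BS}, and Kramers' theory predicts exponentially long barrier crossing times; see \cite{AD,FLO} for the cubic potential. At the critical point of the quartic double well, Donati-Martin, Groux and Ma\"ida \cite{DGM} proved that the $N=\infty$ dynamics still converges to equilibrium, without a rate. This leaves the question of how slow the dynamics is at a critical point, where the barrier has just disappeared. For the mean field Ising model the answer is known \cite{DLP}, but we are not aware of matching bounds on \eqref{gap} for any critical potential. Our main result is the following. Here $A\asymp B$ means $cB\le A\le CB$, with positive constants depending only on $V$ and $\beta$.

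\begin{theorem}\label{main}
Let $\beta>0$. Suppose that $\mu$ is supported on $[b,a]$ and that $M$ has exactly one real zero $x_0$, of order $2k$, with $x_0\in[b,a]$. Then for $N\ge2$,
\begin{equation}
\gamma_N(V)\asymp
\begin{cases}
N^{-\frac{4k-1}{4k+3}} & \text{if } x_0\in\{a,b\},\\[4pt]
N^{-\frac{2k-1}{2k+1}}\,(\log N)^{-1} & \text{if } b<x_0<a .
\end{cases}
\end{equation}
\end{theorem}

The first case covers the whole family $V_k$, $k\ge1$, of \cite{CO,AZ}, for which $M\propto(1-x)^{2k}$ and the cut is $[0,1]$. These potentials have a single well \cite{AZ}, and yet their relaxation times diverge as $N^{3/7},N^{7/11},\dots$. Taking $f=\lambda_N$ in \eqref{gap} also gives $\Var\lambda_N\le CN^{-4/(4k+3)}$, so for every $\beta$ the Poincar\'e inequality already yields the higher order Tracy-Widom scale. The second case covers $V=x^4/4-x^2$, where $M=x^2$.

The powers of $N$ are those suggested by double scaling. If $\ell$ is the eigenvalue spacing at $x_0$, an eigenvalue needs a time $N\ell^2$ to diffuse over one spacing. The logarithm has the following heuristic origin. An interior zero is a bottleneck through which eigenvalues pass one at a time, while the number of eigenvalues on one side of it has a variance of order $\log N$. The main difficulty is to exclude slower modes. The Hamiltonian is not convex, and the gap is sensitive to metastable configurations however small their probability is.

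The plan of the paper is as follows. In Section \ref{sec2} we embed $V$ in a family of non-critical potentials and write the loop equations as sums of residues. In Section \ref{sec3} we prove a local law for all states of small energy. Loop equations were used in \cite{BMP} to obtain the optimal local law in equilibrium for non-critical potentials, and in \cite{BLS} to study certain linear statistics at critical ones. In Section \ref{sec4} we find the gap outside the critical window. We use the positivity of the Witten Laplacian, as in \cite{HS}, with weights in the spirit of \cite{ABJ}. In Section \ref{sec5} we follow the gap across the window, using an infinitesimal form of the changes of variables of \cite{Sh,BFG}. We conclude in Section \ref{sec6}. Appendix \ref{app} contains the functional analysis needed at fixed $N$.

\section{The Spectral Curve and the Loop Equations}\label{sec2}

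\subsection{A Deformation of the Critical Potential}

After a translation and a reflection we have $x_0=0$, and $a=0$ in the edge case. Then $M=x^{2k}P(x)$ with $P>0$ on $\R$. We put $\ve=\frac12$ in the edge case, $\ve=0$ in the interior case, and
\[
\alpha=2k+\ve\ge2 ,
\]
so that $\rho$ vanishes like $|x|^\alpha$. For small $t\ge0$ define
\begin{equation}\label{family}
y_t=c_tP(z)(z^2+t)^k\sqrt{(z-a)(z-b_t)},\qquad V_t'=(y_t)_+,\qquad V_t(0)=V(0),
\end{equation}
where $(\cdot)_+$ is the polynomial part at infinity. In the edge case $b_t=b$, and $c_t$ is chosen so that the density in \eqref{curve} has mass one. In the interior case we choose $c_t$ and $b_t$ so that the masses of $[b_t,0]$ and of $[0,a]$ do not depend on $t$. This is possible by the implicit function theorem. Indeed, the logarithmic derivatives of these masses in $b$ are averages of the strictly monotone function $-1/(2(x-b))$ over the two intervals, so they differ. In both cases $c_t$ and $b_t$ are analytic in $t$, $V_0=V$, and \eqref{curve} holds for $V_t$.

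From now on all objects refer to $V_t$, and we drop the index $t$. The relevant scales are
\begin{equation}\label{scales}
\ell=N^{-\frac1{\alpha+1}},\quad r=\max(\sqrt t,\ell),\quad n=Nr^{\alpha+1},\quad \kappa=\frac{n}{r^2},\quad
L=\begin{cases}1&\text{(edge)},\\ \log(1/r)&\text{(interior)}.\end{cases}
\end{equation}
Thus $n\ge1$ is roughly the number of eigenvalues within distance $r$ of the origin. We will prove the following, which reduces to Theorem \ref{main} at $t=0$.

\begin{theorem}\label{cross}
Under the assumptions of Theorem \ref{main} there are $t_0>0$ and $N_0$ such that $\G\asymp\kappa/L$, that is $\gamma_N(V_t)\asymp r^{\alpha-1}/L$, uniformly for $0\le t\le t_0$ and $N\ge N_0$.
\end{theorem}

The constants $c,C$ never depend on $t$ or $N$. We take $t_0$ small and $N_0$ large whenever needed.

\subsection{Loop Equations as Sums of Residues}

To a function $\xi$ on $\R$ we associate the vector $\vec\xi=(\xi(\lambda_i))_i$ and the derivation $\partial_\xi=\sum\xi(\lambda_i)\partial_i$. Integration by parts (see Appendix \ref{app}) gives the loop equation
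\begin{equation}\label{loop}
\E[\partial_\xi F]=\E[F\,\D\xi],\qquad
\D\xi=\partial_\xi H-\sum\xi'(\lambda_i)=\beta N^2\Lambda_\xi+\Big(\frac\beta2-1\Big)\sum\xi'(\lambda_i),
\end{equation}
where
\[
\Lambda_\xi=\frac12\int V'\xi\,d\mu_N-\frac12\iint\frac{\xi(x)-\xi(x')}{x-x'}d\mu_N(x)d\mu_N(x').
\]
We also note that
\begin{equation}\label{Xi}
\partial_i\Lambda_\xi=\frac1N(\Xi\xi)'(\lambda_i),\qquad
\Xi\xi(x)=\frac12V'(x)\xi(x)-\int\frac{\xi(x)-\xi(x')}{x-x'}d\mu_N(x').
\end{equation}

Let $\omega_N$ be the resolvent of $\mu_N$ and put
\[
\delta=\omega_N-\omega,\qquad y_N=y-2\delta,\qquad \Delta=y_N^2-y^2=4\delta^2-4y\delta .
\]
We write $\Res$ for the sum of the residues at all non-real poles. We write $[\,\cdot\,]$ for the sum of the principal parts at these poles and the polynomial part at infinity. If $\xi=O(z)$ and $w=O(1)$ are rational functions without real poles, then
\begin{equation}\label{res}
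\Xi\xi=\frac12[\xi y_N],\qquad
\Lambda_\xi=\frac18\Res(\xi\Delta)+\frac12\int(\xi y)_+\,d(\mu_N-\mu),\qquad
\int w\,d(\mu_N-\mu)=-\Res(w\delta).
\end{equation}
For the first identity, note that $\Xi\xi(z)=\frac12\xi(z)y_N(z)+\int\xi(x)(z-x)^{-1}d\mu_N(x)$ is rational without real poles. For the second, integrate around the eigenvalues and the cut. This gives $\frac1{2\pi i}\oint\xi y_N^2=-8\Lambda_\xi$ and $\oint\xi y^2=0$, and we move the contour to infinity using $\delta=O(z^{-2})$. The third is obtained in the same way.

All residues below are estimated in the same manner. There is a bounded number of poles, and they lie in a fixed cone around the imaginary axis. Poles of modulus of order $v$ are enclosed by a small contour of length $O(v)$, at distance at least $cv$ from all poles. At a simple pole which is well separated from the others we just evaluate the residue.

For $R\ge r$ we write $\br x=|x|+R$ and
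\[
M_R(x)=c_tP(x)(x^2+R^2)^k,\qquad \xi_z(x)=\frac1{M_R(x)(z-x)},\qquad F(z)=\Lambda_{\xi_z}.
\]
The function $F$ is holomorphic off $\R$. Since $(\xi_zy)_+$ is constant, \eqref{res} gives
\begin{equation}\label{F}
8F(z)=\Res(\xi_z\Delta)=[\Delta/M_R](z)-\Delta(z)/M_R(z).
\end{equation}
The function $y/M_R$ is regular at the zeros of $P$, so only the term $4\delta^2$ of $\Delta$ contributes there. If $R=\sqrt t$ the same is true at $\pm iR$, and
\begin{equation}\label{Flin}
2F(z)=\sqrt{\sigma(z)}\,\delta(z)+\Res(\xi_z\delta^2).
\end{equation}

\section{A Local Law for States of Small Energy}\label{sec3}

Fix $\Gamma=\{|\im z|\ge c_0|z|,\ |z|\le C_0\}$, with $c_0\le\frac12$ and $C_0\ge2$, containing the zeros of $P$ in its interior. Put $\Gamma_R=\Gamma\cap\{|z|\ge R/2\}$. Fix also $R_*\le\frac14$ such that the zeros of $P$ have modulus larger than $2R_*$. We may assume $r\le R_*$. The aim of this section is the following statement.

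\begin{proposition}\label{ll}
There is a function $Z\ge1$ of the configuration such that
\begin{equation}\label{Zbounds}
|\delta(z)|\le\frac{CZ}{Nr}\Big(\frac r{|z|}\Big)^{1/8}\quad(z\in\Gamma_r),\qquad
\mu_N([-u,u])\le C\Big(1+\frac Zn\Big)u^{\alpha+1}\quad(u\ge r),
\end{equation}
and such that for all $g\in H^1(\mathbb P)$ and $T\ge1$,
\begin{equation}\label{hardy}
\E\big[g^2Z^2\,1_{Z\ge T}\big]\le C\Big(T^{-2}\,\E g^2+\kappa^{-1}\E|\nabla g|^2\Big).
\end{equation}
\end{proposition}

\subsection{The Size of a Fluctuation}

For $s\in\{1,4,16,\dots\}$ put
\[
R_s=\max\big(\sqrt t,(s/N)^{\frac1{\alpha+1}}\big),\qquad \eta_s=\frac{s}{NR_s^{\alpha+1}}\le1,\qquad
B_s(z)=\eta_sR_s^\alpha\Big(\frac{R_s}{|z|}\Big)^{1/8}.
\]
Then $R_1=r$, and either $R_s=\sqrt t$ or $\eta_s=1$. Let $\|\delta\|_s$ be the supremum of $|\delta|/B_s$ on $\Gamma_{R_s}$, taken to be zero if this set is empty. Since $R_{4s}\le4^{1/3}R_s$, we have $\|\delta\|_{4s}\le\frac12\|\delta\|_s$. We define
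\[
Z=\min\{s:\|\delta\|_s\le1\}\le CN .
\]

\begin{lemma}\label{apriori}
Suppose $\|\delta\|_s\le2$ and let $R=R_s$. Then $\mu_N([-u,u])\le Cu^{\alpha+1}$ for $u\ge R$. In any fixed cone $|\im z|\ge c|z|$ we have $|\delta(z)|\le C(|z|+R)^{\alpha+1}/|z|$.
\end{lemma}

\begin{proof}
The claims are trivial if $u\ge1$, respectively $|z|+R\ge1$. Fix an integer $m>\alpha+1$. The first claim follows from the last identity in \eqref{res} with $w=(1+x^2/u^2)^{-m}$.

For the second, let $\im z>0$ and $z_0=i(|z|+R)$. Cauchy's estimate gives $|\delta^{(j)}(z_0)|\le CR^\alpha|z_0|^{-j}$. For $w$ on the segment $[z_0,z]$ we have $|z-w|\le C|w|$, and the first claim gives $|\delta^{(m)}(w)|\le C|z_0|^{\alpha+1}|w|^{-m-1}$. Now apply Taylor's formula with integral remainder at $z_0$.
\end{proof}

Taking $s=Z$ in this lemma, together with the definition of $Z$, proves \eqref{Zbounds}.

\subsection{Absence of Metastable Spectral Curves}

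The next lemma says that the large $N$ dynamics has no second stationary state, either globally or in a scaling limit at the origin. It is here that the sign of $M$ on the whole real line matters. The proof is a stationary form of the comparison principle for the Dyson equation, for which see \cite{BDLL}.

\begin{lemma}\label{unique}
Let $\hat y=\hat M\sqrt{\hat\sigma}$ on the upper half plane, with $\im\sqrt{\hat\sigma}>0$. Here $\hat M\not\equiv0$ is a polynomial which is non-negative on $\R$, and $\hat\sigma$ is $-1$, or $z$, or $(z-\hat a)(z-\hat b)$ with $\hat b<\hat a$. Let $Y$ be holomorphic on the upper half plane with $Y^2=\hat y^2+p$, where $p$ is a real polynomial and $\deg p<\deg\hat M$. Suppose that $(Y-\hat y)(iu)\to0$ as $u\to\infty$ and that $\im Y\ge0$ on $\R$. Then $Y=\hat y$.
\end{lemma}

\begin{proof}
The function $Y$ is continuous up to $\R$, and at infinity $Y-\hat y=(c'/z+O(z^{-2}))/\sqrt{\hat\sigma}$ with $c'$ real. Hence the harmonic function $h(z)=\im\int^z(Y-\hat y)$ is $C^1$ up to $\R$ and has a limit $h(\infty)\in[-\infty,\infty]$. On $\R$ its tangential derivative is $\im(Y-\hat y)$ and its inward normal derivative is $\re(Y-\hat y)$. In particular $h$ is non-decreasing along $\R$ outside the interval $I=\{\hat\sigma\le0\}$.

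Suppose that $\sup h>h(\infty)$, and let $x_*$ be the smallest real point where the supremum is attained. Then $x_*<\sup I$, so $\re\hat y(x_*)\le0$. By Hopf's lemma $\re Y(x_*)<0$. Since $Y^2$ is real on $\R$, this forces $\im Y=0$ near $x_*$. Thus $h$ is non-increasing near $x_*$, contrary to the choice of $x_*$.

If $\inf h<h(\infty)$, take the largest real point where the infimum is attained. It lies to the right of $\inf I$, so $\re Y>\re\hat y\ge0$ there, and we reach a contradiction in the same way. Therefore $h$ is constant.
\end{proof}

\subsection{Stability of the Loop Equation}

\begin{lemma}\label{stab}
Let $Z=4s$, $R=R_s$ and $B=B_s$. Then $|F(z)|\ge cR^\ve B(z)$ for some $z\in\Gamma_R$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of $N,t,s$ and configurations with $\|\delta\|_{4s}\le1<\|\delta\|_s$ and $F=o(R^\ve B)$ uniformly on $\Gamma_R$. We pass to subsequences freely and write $\eta=\eta_s$. For $z\in\Gamma_{R_{4s}}$, and provided $R\le R_*$, the poles of modulus of order $v$ contribute to $\Res(\xi_z\delta^2)$ at most
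\begin{equation}\label{quad}
C\,\frac{v^{1-2k}B(v)^2}{v+|z|}\le C\eta\,(R/v)^{2k}R^\ve B(z).
\end{equation}
If $\eta\to0$, then $R_{4s}=R=\sqrt t$. Since $|\sqrt\sigma|\ge cR^\ve$ on $\Gamma_R$, \eqref{Flin} and \eqref{quad} give $\|\delta\|_s\to0$, a contradiction.

Assume therefore $\eta\ge c$. We may suppose that $R$ and $t/R^2$ converge. Then $R^{-\alpha}y(Rz)$ converges to a function $\hat y$ as in Lemma \ref{unique}. By Lemma \ref{apriori} we may also suppose that $R^{-\alpha}y_N(Rz)\to Y$ locally uniformly off $\R$. We check the three conditions on $Y$.

First, $(Y-\hat y)(iu)\to0$. This follows from $\|\delta\|_{4s}\le1$ if $R\to0$, and from $|\delta(iu)|\le2/u$ otherwise.

Second, fix $K$ and split $\mu_N$ at $|x|=2KR$. On the disc $|z|<K$ this writes $R^{-\alpha}y_N(Rz)$ as the sum of two terms. One is $-2$ times the resolvent of a positive measure of bounded mass. The other is holomorphic on the disc and real on $\R$. By Lemma \ref{apriori} its derivative of a fixed high order is bounded, and it is bounded near a non-real point, so it is bounded on the disc. The decomposition passes to the limit, and $\im Y\ge0$ on $\R$.

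Third, by \eqref{F} we have $\Delta=M_R[\Delta/M_R]+o(R^{2\alpha})$ on $\Gamma_R\cap\{|z|\le KR\}$, and $M_R[\Delta/M_R]$ is a real polynomial of degree less than $\deg M$. If $R\not\to0$, this gives $Y^2=\hat y^2+p$ with $\deg p<\deg\hat M$, by analytic continuation. If $R\to0$, the principal parts of $\Delta/M_R$ at the zeros of $P$ are $O(R^{2\alpha})$ near the origin, and they are negligible after multiplication by $M_R$. Only the poles $\pm iR$ remain, so $\deg p<2k=\deg\hat M$.

Lemma \ref{unique} now shows that $\delta(Rz)=o(R^\alpha)$ locally uniformly off $\R$. If $R\not\to0$ this contradicts $\|\delta\|_s>1$. If $R\to0$ it remains to consider $z\in\Gamma$ with $|z|\ge KR$. The poles $\pm iR$ contribute $o(R^\ve B(z))$ to \eqref{F}. By \eqref{quad},
\[
2F(z)=\frac{y(z)}{M_R(z)}\,\delta(z)+\big(O(K^{-2k})+o(1)\big)R^\ve B(z).
\]
Since $|y/M_R|\ge cR^\ve$ there, a large fixed $K$ gives $\|\delta\|_s\le\frac12$ eventually. This is again a contradiction.
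\end{proof}

\subsection{Proof of the Local Law}

Fix a non-increasing Lipschitz function $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
\[
\chi_s=\chi(\|\delta\|_{4s})\big(1-\chi(2\|\delta\|_s)\big).
\]
This equals $1$ on $\{Z=4s\}$ and vanishes outside $S_s=\{s\le Z\le16s\}$. Let $R=R_s$, and let $\Gamma'$ be the union of the discs of radius $c_0|z|/2$ about the points $z\in\Gamma_R$. For $z\in\Gamma'$ put
\[
\zeta=\frac{R^{1-\ve}}N\Big(\frac{|z|}R\Big)^{1/4}\xi_z,\qquad
X_z=\beta N^2\Lambda_\zeta=\beta NR^{1-\ve}\Big(\frac{|z|}R\Big)^{1/4}F(z).
\]
On $\R$ we have $|\zeta|+\br x|\zeta'|\le CN^{-1}R^{1/4}\br x^{-\alpha-1/4}$. Where $\chi_s\neq0$, Lemma \ref{apriori} and a dyadic decomposition of the line give
\[
|\vec\zeta\,|^2\le\frac{C}{NR^{\alpha-1}}\le\frac C\kappa,\qquad \sum|\zeta'(\lambda_i)|\le C,\qquad
\int\frac{|\zeta(x)|}{|w-x|^2}d\mu_N(x)\le\frac C{N|w|},
\]
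for $w$ in a fixed cone with $cR\le|w|\le C$. The last integral bounds $\partial_\zeta\omega_N(w)$ and $\partial_{\bar\zeta}\omega_N(w)$. Hence $|\partial_\zeta\chi_s|\le C$ and
\[
|\partial_\zeta\Delta(w)|=4|y_N(w)\,\partial_\zeta\omega_N(w)|\le C|w|^{\alpha-1}/N .
\]
By \eqref{F} this gives $|\partial_\zeta F(z)|\le C|z|^{\ve-1}/N$, and likewise for $\partial_{\bar\zeta}$. Thus $|\partial_\zeta\bar X_z|\le C$.

We apply \eqref{loop} to $g^2\chi_s^2\bar X_z$. Since $\D\zeta=X_z+O(1)$, the Cauchy-Schwarz inequality yields
\begin{equation}\label{Xz}
\E\big[g^2\chi_s^2|X_z|^2\big]\le C\,\E\big[(g^2+\kappa^{-1}|\nabla g|^2)1_{S_s}\big].
\end{equation}
On $\{Z=4s\}$, Lemma \ref{stab} and the subharmonicity of $|F|^2$ give
\[
s^2\le C\int_{\Gamma'}|X_z|^2\Big(\frac R{|z|}\Big)^{1/4}\frac{d^2z}{|z|^2}.
\]
The measure in this integral has bounded mass, so $s^2\E[g^21_{Z=4s}]$ is bounded by the right side of \eqref{Xz}. Summing over $s$ we obtain
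\[
\E\big[g^2Z^21_{Z\ge T}\big]\le C\,\E\big[g^21_{Z\ge T/4}\big]+C\kappa^{-1}\E|\nabla g|^2 .
\]
For $T=1$ this is \eqref{hardy}. The general case follows from it by Chebyshev's inequality. This proves Proposition \ref{ll}.

\section{The Gap Outside the Critical Window}\label{sec4}

By Appendix \ref{app} the infimum \eqref{gap} is attained by some $f$ with $\E f=0$ and $\E f^2=1$, and the vector field $v=\nabla f/\sqrt{\G}$ satisfies
\begin{equation}\label{bochner}
\E|v|^2=1,\qquad \E|\nabla v|^2+\E\,\mathrm{Hess}\,H(v,v)\le\G .
\end{equation}
The off-diagonal entries of $\mathrm{Hess}\,H$ are negative, so it can be bounded below by testing it on a positive vector. We first construct such vectors.

\subsection{Positive Vector Fields}

Let $r\le R\le R_*$. Let $A$ be a bounded constant, and let $q$ be a smooth real function on $[R,1]$ with $|q|\le1$ and $\int_R^1|q|u^{-1-\ve}du\le CR^{-\ve}$. For real $x$ define
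\begin{equation}\label{fields}
\varphi(x)=Ax+\re\int_R^1\frac{q(u)\,du}{x-iu},\qquad
\psi(x)=A+\re\int_R^1\frac{q(u)\,du}{\sqrt{\sigma(iu)}\,(x-iu)},\qquad \xi=\frac{\psi}{M_R}.
\end{equation}
With $K_u(x)=u/(x^2+u^2)$, direct computation gives
\begin{align}
\varphi'&=A+q(R)K_R-q(1)K_1+\int_R^1q'(u)K_u\,du,\label{phip}\\
\psi(x)&=\int_b^a\frac{\varphi(x)-\varphi(x')}{x-x'}\frac{dx'}{\pi\sqrt{-\sigma(x')}},\label{arcsine}\\
|\xi^{(j)}(x)|&\le C\br x^{-2k-j}\big(1+\br x^{-\ve}\big),\qquad j=0,1,2.\label{xiupper}
\end{align}

\begin{lemma}\label{approx}
Suppose that $|\delta|\le C\eta R^\alpha$ on $\Gamma_R$, and that $R=\sqrt t$ or $\eta\ge1$. Then on $\R$,
\[
2(\Xi\xi)'=\varphi'+O\big(\eta R\br x^{-2}\big).
\]
\end{lemma}

\begin{proof}
Write $y_N/M_R=\sqrt\sigma+G$, where
\[
G=\sqrt\sigma\Big(\frac{(z^2+t)^k}{(z^2+R^2)^k}-1\Big)-\frac{2\delta}{M_R}.
\]
Then $G$ vanishes at infinity, and $|G|\le C\eta R^{1+\ve}/|z|$ on $\Gamma_R$ away from the zeros of $M_R$. We apply the first identity in \eqref{res} under the integral in \eqref{fields}. The term $\sqrt\sigma$ contributes $\varphi$ plus a constant to $2\Xi\xi$. For the rest, the residue estimate gives, for real $x$,
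\[
\big|[G]'(x)\big|\le\frac{C\eta R^{1+\ve}}{\br x^2},\qquad
\Big|\Big[\frac{G}{\,\cdot-iu}\Big]'(x)\Big|\le\frac{C\eta R^{1+\ve}}{u\,\br x^2}.
\]
It remains to integrate in $u$, using $|\sqrt{\sigma(iu)}|\ge cu^\ve$.
\end{proof}

\begin{lemma}\label{super}
For each $s$ there is a deterministic function $\xi_s>0$ with $|\xi_s^{(j)}|\le Cr^{-j}\xi_s$ for $j=1,2$, such that whenever $\|\delta\|_s\le2$,
\[
N(\Xi\xi_s)'\ge\big(c\kappa/L-Cs/r^2\big)\,\xi_s\quad\text{on }\R .
\]
\end{lemma}

\begin{proof}
Let $R=R_s$ and $\eta=\eta_s$. If $R>R_*$, then $s\ge cN$ and we take $\xi_s=1$, for which $2(\Xi\xi_s)'=V''\ge-C$. Otherwise we take \eqref{fields} with
\[
q(u)=\frac1L-\frac\eta2\Big(\frac Ru\Big)^{1/2}
\]
and a constant $A\ge2$.

In the interior case $|\psi-A|\le C$. We choose $A$ so large that $\psi\ge1$, and we note that
\begin{equation}\label{slow}
|\psi^{(j)}(x)|\le C(L^{-1}+\eta)\br x^{-j},\qquad j=1,2 .
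\end{equation}
In the edge case \eqref{phip} gives $\varphi'\ge1+\frac12K_R$ and $|\varphi^{(j+1)}|\le CR^{-j}\varphi'$. By \eqref{arcsine}, $\psi$ is an average of $\varphi'$, so $\psi>0$ and $|\psi^{(j)}|\le CR^{-j}\psi$. In both cases $\xi_s$ obeys the stated derivative bounds, and $\xi_s\ge c_KR^{-\alpha}$ for $\br x\le KR$.

By \eqref{phip} and Lemma \ref{approx},
\[
2(\Xi\xi_s)'\ge\frac R{\br x^2}\Big(\frac1L+c\eta\Big(\frac{\br x}R\Big)^{1/2}-C\eta\Big).
\]
The middle term comes from $u\in[\br x,2\br x]$ in \eqref{phip} if $\br x\le\frac12$, and from $A$ otherwise. By \eqref{xiupper} we have $R\br x^{-2}\ge cR^{\alpha-1}\xi_s$. The sum of the last two terms is negative only when $\br x\le KR$ for a fixed $K$. Hence $(\Xi\xi_s)'\ge R^{\alpha-1}(c/L-C\eta)\xi_s$. Since $NR^{\alpha-1}\ge\kappa$ and $NR^{\alpha-1}\eta=s/R^2$, the lemma follows.
\end{proof}

\subsection{The Lower Bound}

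For a positive function $\xi$ put $\xi_i=\xi(\lambda_i)$ and
\[
J_\xi=\beta\sum_{i<j}\frac{\xi_i\xi_j}{(\lambda_i-\lambda_j)^2}\Big(\frac{v_i}{\xi_i}-\frac{v_j}{\xi_j}\Big)^2 .
\]
Expanding the square gives $\mathrm{Hess}\,H(v,v)=J_\xi+\sum v_i^2(\mathrm{Hess}\,H\,\vec\xi\,)_i/\xi_i$. We compute $\partial_i(\partial_\xi H)$ from \eqref{loop} and \eqref{Xi}, and find
\begin{equation}\label{gs}
\mathrm{Hess}\,H(v,v)+\sum_iv_i^2\,\frac{\xi'}{\xi}(\lambda_i)\,\partial_iH
=J_\xi+\beta\sum_iv_i^2\,\frac{N(\Xi\xi)'+\frac12\xi''}{\xi}(\lambda_i).
\end{equation}

We average this identity over the fields $\xi_s$, with the weights
\[
\theta_1=\chi(\|\delta\|_1),\qquad \theta_s=\chi(\|\delta\|_s)-\chi(\|\delta\|_{s/4})\quad(s\ge4).
\]
These are non-negative and sum to one. If $\theta_s\ne0$, then $\|\delta\|_s\le2$ and $s\le Z$. A single eigenvalue has little effect on them, since $|\partial_i\|\delta\|_s|\le C/(sR_s)$. Put
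\[
J=\sum_s\theta_sJ_{\xi_s},\qquad h_i=\sum_s\theta_s\frac{\xi_s'}{\xi_s}(\lambda_i),
\]
so that $|h_i|\le C/r$ and $|\partial_ih_i|\le C/r^2$. Lemma \ref{super} and \eqref{gs} give
\[
\mathrm{Hess}\,H(v,v)\ge J+\big(c\kappa/L-CZ/r^2\big)|v|^2-\sum_iv_i^2h_i\,\partial_iH .
\]
Integrating by parts, the last sum has expectation
\[
\E\sum_i\partial_i(v_i^2h_i)\le\frac14\E|\nabla v|^2+\frac C{r^2}.
\]
Next we apply \eqref{hardy} to $g=|v|$. Since $\kappa r^2\ge1$,
\[
\frac C{r^2}\E\big[Z|v|^2\big]\le\frac C{r^2}\big(1+\kappa^{-1}\E|\nabla v|^2\big)^{1/2}\le\frac14\E|\nabla v|^2+\frac C{r^2}.
\]
Inserting these bounds in \eqref{bochner} we arrive at
\begin{equation}\label{lower}
\G\ \ge\ \frac12\E|\nabla v|^2+\E J+\frac{c\kappa}L-\frac C{r^2}.
\end{equation}

\subsection{The Upper Bound}

Take \eqref{fields} with $R=r$ and $A=q=1/L$. Then $K_r\le L\varphi'\le K_r+1$. By \eqref{arcsine}, $\xi$ is positive and $\xi\ge c_Kr^{-\alpha}$ on $[-Kr,Kr]$ for any fixed $K$. The linear statistic $\Phi$ with gradient $\vec\xi$ satisfies $\E|\vec\xi\,|^2=\mathrm{Cov}(\Phi,\D\xi)$ by \eqref{loop}. Hence \eqref{gap} and the Cauchy-Schwarz inequality give
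\[
\G\le\E(\D\xi)^2\big/\E|\vec\xi\,|^2 .
\]

For the numerator we use \eqref{loop}, \eqref{Xi}, Lemma \ref{approx} with $\eta=Z/n$, and \eqref{xiupper}. Together with Proposition \ref{ll} for $g=1$, they give
\[
\E(\D\xi)^2=\E\,\partial_\xi\D\xi
\le CN^2\,\E\Big[\Big(\frac1L+\frac Zn\Big)\int\xi\,\Big(1+\frac r{\br x^2}\Big)d\mu_N\Big]
\le CN^2\Big(\frac1L+\frac1n\Big).
\]

For the denominator let $u=Kr$ and $w=(1-x^2/u^2)(1+x^2/u^2)^{-m}\le1_{[-u,u]}$. For a large fixed $m$ we have $\int w\,d\mu\ge cu^{\alpha+1}$. By \eqref{res} and \eqref{Zbounds}, the interval $[-u,u]$ contains at least $cK^{\alpha+1}n-CKZ$ eigenvalues. For a large fixed $K$ this has expectation at least $n$. Thus $\E|\vec\xi\,|^2\ge cnr^{-2\alpha}=cN^2/\kappa$, and
\begin{equation}\label{upper}
\G\le C\big(\kappa/L+r^{-2}\big).
\end{equation}

Since $\kappa=n/r^2$, the bounds \eqref{lower} and \eqref{upper} prove Theorem \ref{cross} when $n\ge K_0L$, for a suitable constant $K_0>1$. This is the range $t\ge t_*$, where $t_*$ is defined by $n=K_0L$. For smaller $t$ the bound \eqref{lower} need not be positive. The two bounds still give
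\begin{equation}\label{small}
\G+\E|\nabla v|^2+\E J\le C\kappa/n,\qquad t\le t_* .
\end{equation}

\section{Crossing the Critical Window}\label{sec5}

Throughout this section $t\le t_*$, $R=r$, and a dot denotes the derivative in $t$.

\subsection{A Flow Equation for the Gap}

We look for a motion of the eigenvalues which compensates the change in the potential. Let $\phi=-(\dot V/\sqrt\sigma)_+$, so that $\phi\sqrt\sigma=-\dot V+\text{const}+O(1/z)$. The function $(\phi\sqrt\sigma)'+\dot y$ is $O(z^{-2})$, and it is a polynomial divided by $\sqrt\sigma$. It therefore vanishes. Moreover $\phi\sqrt\sigma$ vanishes at $a$, and hence at $0$, because the mass of $[0,a]$ does not depend on $t$. In the upper half plane we thus have
\begin{equation}\label{cont}
\phi(z)\sqrt{\sigma(z)}=-\int_0^z\dot y ,
\end{equation}
and so $|\phi(z)|\le C(|z|+\sqrt t)^{2k-1}$ for bounded $z$. Define
\[
\xi=\frac{(\phi M_r/M)_+}{M_r},
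\]
which is simply $\phi/M$ when $r=\sqrt t$. By Cauchy's formula on the circle of radius $2(|z|+r)$, the numerator is $O((|z|+r)^{2k-1})$ for bounded $z$. Hence $|\xi|\le C/r$ on the contours around $\pm ir$, and $|\xi'|\le C/r^2$ on $\R$. At infinity $\xi=O(z)$ and $(\xi y)_+=-\dot V+\text{const}$. By \eqref{loop} and \eqref{res},
\begin{equation}\label{Q}
\dot H+\D\xi=\text{const}+\Q,\qquad \Q=\frac{\beta N^2}8\Res(\xi\Delta)-\Big(\frac\beta2-1\Big)N\Res(\xi'\delta).
\end{equation}
The term $y\delta$ of $\Delta$ contributes only if $r>\sqrt t$, and then only at $\pm ir$, where $|y|\le Cr^\alpha=C/(Nr)$. Therefore \eqref{Zbounds} gives $|\Q|\le CZ^2/r^2$.

Now apply the flow of the time dependent field $\xi$ to each eigenvalue, and pull back the quotient in \eqref{gap}. By \eqref{Q}, the logarithmic derivative of the pulled back density is $-\Q$ up to a constant. The coefficient of $(\partial_if)^2$ has logarithmic derivative $-2\xi'(\lambda_i)$. For fixed $N$ both are uniformly bounded and continuous in $t$, so $\log\G$ is Lipschitz in $t$. Where it is differentiable, its derivative is that of the quotient at a minimiser. For almost every $t$ we obtain
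\begin{equation}\label{flow}
\frac d{dt}\log\G=-2\,\E\sum_iv_i^2\,\xi'(\lambda_i)-\E\big[(|v|^2-f^2)\,\Q\big].
\end{equation}
By \eqref{small}, both $g=f$ and $g=|v|$ satisfy
\begin{equation}\label{lowstate}
\E g^2=1,\qquad \E|\nabla g|^2\le C\kappa/n .
\end{equation}
Proposition \ref{ll} then gives $\E[g^2Z^2]\le C$, and therefore
\begin{equation}\label{crude}
\Big|\frac d{dt}\log\G\Big|\le\frac C{r^2}.
\end{equation}

\subsection{The Case of a Multi-critical Edge}

Here $L=1$, so $t_*\le C\ell^2$. Integrating \eqref{crude} shows that $\G$ changes by at most a bounded factor on $[0,t_*]$. The same is true of $\kappa$, and $\G\asymp\kappa$ at $t_*$. This proves Theorem \ref{cross} in the edge case.

\subsection{The Case of an Interior Point}

By \eqref{crude}, $\G$ again changes by a bounded factor on $[0,\ell^2]$. On $[\ell^2,t_*]$, however, $n$ grows from $1$ to a multiple of $\log N$, and \eqref{crude} would lose a power of $\log N$. We will show that on this interval
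\begin{equation}\label{fine}
t\,\frac d{dt}\log\G=\frac{2k-1}2+O(n^{-1/3}).
\end{equation}
Since $\kappa=Nt^{(2k-1)/2}$ and $\int_{\ell^2}^{t_*}n^{-1/3}dt/t\le C$, it follows that $\G/\kappa$ changes by a bounded factor. We know that $\G/\kappa\asymp1/L$ at $t_*$, and $L\asymp\log N$ on all of $[0,t_*]$. Thus \eqref{fine} completes the proof of Theorems \ref{cross} and \ref{main}.

In proving \eqref{fine} we have $r=\sqrt t$, $1/L\le C/n$ and $r^{1/4}\le n^{-1/2}$. By \eqref{crude} we may assume that $n$ is larger than any given constant. We treat the two terms of \eqref{flow} in turn.

\subsubsection{The Change of the Measure}

We show that $t\,\E[g^2\Q]$ is the same, up to $O(n^{-1/3})$, for all $g$ satisfying \eqref{lowstate}. For $z$ on the circles $|z\mp ir|=r/10$ put $W=Nr\,\delta(z)$, so that $|W|\le CZ$. By \eqref{Zbounds}, the zeros of $P$ contribute $O(r^{1/4}Z^2)$ to $t\Q$. The remainder is an integral of $W$ and $W^2$ over these circles, against deterministic measures of bounded variation. It therefore suffices to determine $\E[g^2W]$ and $\E[g^2W^2]$.

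Let $\zeta=2r\,\xi_z/(\beta N\sqrt{\sigma(z)})$. From \eqref{loop}, \eqref{res}, \eqref{Flin} and \eqref{Zbounds} we get
\[
\D\zeta=W+m_1+O(Z^2/n),\qquad \partial_\zeta W=m_2+O(Z/n),\qquad |\vec\zeta\,|^2\le CZ/\kappa,
\]
and $|\partial_\zeta\bar W|\le CZ$. Here
\[
m_1=\Big(\frac\beta2-1\Big)N\int\zeta'\,d\mu,\qquad m_2=Nr\int\frac{\zeta(x)}{(z-x)^2}d\mu(x)
\]
are deterministic and bounded. Applying \eqref{loop} to $g^2$ and using \eqref{lowstate} gives
\[
\E[g^2W]=-m_1+O(n^{-1/2}).
\]
Next let $W_T=W\min(1,T/|W|)$, where $T\ge1$, and apply \eqref{loop} to $g^2W_T$. By \eqref{hardy} we have $\E[g^2Z^21_{|W|\ge T}]\le C(T^{-2}+n^{-1})$, which controls all errors due to the truncation. Hence
\[
\E\big[g^2W(W+m_1)\big]=m_2+O\big(Tn^{-1/2}+T^{-2}\big).
\]
The choice $T=n^{1/6}$ gives $\E[g^2W^2]=m_1^2+m_2+O(n^{-1/3})$. The second term of \eqref{flow} is therefore $O(n^{-1/3}/t)$.

\subsubsection{The Shape of the Slowest Mode}

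It remains to evaluate the first term of \eqref{flow}. Put $\Pi=(x^2+t)^k$ and $e=t^k/\Pi$. We show that $v$ is nearly parallel to $\vec e$, which describes a constant current through the bottleneck.

Work on the event $\{Z\le\sqrt n\}$; its complement carries a mass $O(1/n)$ of $|v|^2$ by \eqref{hardy}. By \eqref{res} and \eqref{Zbounds},
\begin{equation}\label{esum}
|\vec e\,|^2=N\int e^2d\mu+O(Z)\asymp n,\qquad \sum_i(e^2\xi')(\lambda_i)=N\int e^2\xi'\,d\mu+O(Z/t).
\end{equation}
If $\theta_s\ne0$, then $R_s=r$ and $\eta_s\le n^{-1/2}$. Let $\tilde\xi=\xi_s/\xi_s(0)$. By \eqref{slow},
\[
\tilde\xi=e\,\Big(1+O\big(n^{-1/2}(\br x/r)^{1/4}\big)\Big).
\]
By \eqref{Zbounds}, the vector $(\tilde\xi_i)$ is therefore at distance $O(1)$ from $\vec e$. Furthermore $\tilde\xi\le Cr^2/\br x^2$, so $\tilde\xi_i\tilde\xi_j\le Cr^2/(\lambda_i-\lambda_j)^2$. Lagrange's identity now gives
\[
|v|^2\sum_i\tilde\xi_i^2-\Big(\sum_iv_i\tilde\xi_i\Big)^2=\sum_{i<j}\tilde\xi_i^2\tilde\xi_j^2\Big(\frac{v_i}{\tilde\xi_i}-\frac{v_j}{\tilde\xi_j}\Big)^2\le Cr^2J_{\xi_s}.
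\]
Averaging with the weights $\theta_s$, the component of $v$ orthogonal to $\vec e$ satisfies
\[
|v^\perp|^2\le CJ/\kappa+C|v|^2/n .
\]
By \eqref{small} the right side has expectation $O(1/n)$. Using \eqref{esum} and $|\xi'|\le C/t$ we conclude that
\begin{equation}\label{avg}
t\,\E\sum_iv_i^2\,\xi'(\lambda_i)=t\,\frac{\int e^2\xi'\,d\mu}{\int e^2\,d\mu}+O(n^{-1/2}).
\end{equation}

Near the origin $\rho/\Pi$ is positive and analytic in $(x,t)$, and $\xi\rho=-\int_0^x\dot\rho$ by \eqref{cont}. Hence $\xi'=\xi_0'+O(1/r)$, where $\xi_0\Pi=-\int_0^x\dot\Pi$. Up to an error $O(r^{1/2})$, the main term in \eqref{avg} is thus $t\int\xi_0'\Pi^{-1}dx\big/\int\Pi^{-1}dx$, with both integrals over $\R$. Integrating by parts,
\[
2\int\frac{\xi_0'}{\Pi}\,dx=\int\frac{(\xi_0\Pi)'}{\Pi^2}\,dx=\frac d{dt}\int\frac{dx}\Pi=-\frac{2k-1}{2t}\int\frac{dx}\Pi .
\]
Substituting this in \eqref{flow} proves \eqref{fine}.

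\section{Conclusion}\label{sec6}

We have found the order of the relaxation time of Dyson Brownian motion, for every $\beta>0$, at one-cut polynomial potentials whose spectral curve has a single real singular point lying on the cut. At a multi-critical edge the relaxation time is of order $N\ell^2$, where $\ell=N^{-2/(4k+3)}$ is the distance at which $N$ times the instanton action of \cite{AZ} becomes of order one. At an interior point there is a further factor $\log N$. Theorem \ref{cross} also describes the crossover to non-critical behaviour along the family \eqref{family}.

Several questions remain. We have not shown that the rescaled gap converges, nor have we estimated the logarithmic Sobolev constant. We have also not treated curves with several real singular points, or with one away from the cut. The quantity which is nearly conserved by the flow \eqref{flow} in the interior case is the product of the gap and the resistance $\int dx/\rho$ of the bottleneck. It would be interesting to compute the renormalised value of this resistance at $t=0$ for $\beta=2$, where Painlev\'e II is available.

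\appendix

\section{Sobolev Spaces on the Weyl Chamber}\label{app}

In this appendix $N$ is fixed. We denote by $H^1(\mathbb P)$ the space of functions on the open chamber which lie in $L^2(\mathbb P)$ together with their weak gradient. Restrictions of functions in $C_c^\infty(\R^N)$ are dense in it. To see this, cut off at infinity, translate the argument by a small multiple of $(1,2,\dots,N)$, which increases every $\lambda_j-\lambda_i$ with $i<j$, and mollify. Either class can therefore be used in \eqref{gap}.

The density $e^{-H}$ vanishes on the walls and has a locally integrable gradient. Hence $\E[\partial_iF]=\E[F\partial_iH]$ for locally Lipschitz $F$ with polynomially bounded gradient. Applying this to $F=g^2$ in the direction $(1,2,\dots,N)$ gives
\[
\E\sum_{i<j}\frac{g^2}{\lambda_j-\lambda_i}\le C\|g\|_{H^1}^2
\]
for $g$ supported in a fixed ball. By density, the integration by parts formula extends to $F=g^2h$ with $h$ Lipschitz and $g\in H^1$ of bounded support. In our uses of \eqref{loop} with such $F$, the functions $h$, $\nabla h$, $\zeta$ and $\D\zeta$ are bounded, so the restriction on the support can be removed by a cutoff. Likewise, the lower bound for the left side of \eqref{bochner} which leads to \eqref{lower} is proved first for $v$ multiplied by a cutoff at infinity, and then in the limit.

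Finally we prove \eqref{bochner}. Exhaust the open chamber by smooth, relatively compact convex domains $\Omega_j$. Let $f_j$ be a normalised Neumann eigenfunction of $-\nabla^2+\nabla H\cdot\nabla$ on $\Omega_j$, for the first non-zero eigenvalue $\G_j$. Restricting test functions shows that $\limsup\G_j\le\G$. On a convex domain the boundary term in the Bochner-Reilly formula has a sign \cite{KM}, which gives
\[
\int_{\Omega_j}\Big(|\mathrm{Hess}\,f_j|^2+\mathrm{Hess}\,H(\nabla f_j,\nabla f_j)\Big)d\mathbb P\le\G_j\int_{\Omega_j}|\nabla f_j|^2\,d\mathbb P .
\]
As $\mathrm{Hess}\,H$ is bounded below, $f_j$ and $\nabla f_j$ are bounded in $H^1(\Omega_j,\mathbb P)$. The function $H$ is a bounded perturbation of a uniformly convex function. By the Bakry-\'Emery and Holley-Stroock criteria \cite{BGL}, a logarithmic Sobolev inequality holds on $\Omega_j$ uniformly in $j$. Thus $f_j^2$ and $|\nabla f_j|^2$ are uniformly integrable.

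By local compactness, along a subsequence $f_j1_{\Omega_j}\to f$ and $(\nabla f_j)1_{\Omega_j}\to\nabla f$ in $L^2(\mathbb P)$. The limit has mean zero, norm one and energy $\lim\G_j\le\G$. It is therefore a minimiser, and $\G>0$. Weak lower semicontinuity and Fatou's lemma give \eqref{bochner}.

\end{document}
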